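# A Short Proof of the Oracle Property for Least Squares Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle property of the least squares approximation (LSA) estimator of Wang and Leng (2007). The assumptions are theirs: a fixed dimension, an asymptotically normal initial estimator, a consistent covariance estimate, and penalties of order smaller than $n^{-1/2}$ on the nonzero coefficients and larger than $n^{-1/2}$ on the zero ones. A single inner product bounds the score of the quadratic loss at the estimator. Root-$n$ consistency, selection consistency, and asymptotic normality are then read off from this bound. The limit is that of the oracle under their covariance assumption. The proof needs no comparison of objective values, restricted optimization problem, or partitioned inverse. The same bound proves the consistency of their BIC without separating underfitted from overfitted models. It also shows that the estimator tuned by BIC along the adaptive LASSO path has the same normal limit.

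KEY WORDS: Adaptive LASSO; BIC; Least Squares Approximation; Optimality Conditions; Oracle Property; Selection Consistency

## 1. INTRODUCTION

The LASSO (Tibshirani, 1996) estimates and selects regression coefficients in one step. With a suitable penalty for each coefficient, it can perform asymptotically as well as an oracle who knows the true model (Fan and Li, 2001; Zou, 2006). Wang and Leng (2007) extended this conclusion to a wide class of models by replacing the loss with a quadratic form centered at an initial estimator. Their method, least squares approximation (LSA), has since been applied to stochastic processes (De Gregorio and Iacus, 2010; Suzuki and Yoshida, 2018) and to distributed data (Zhu et al., 2019).

The usual proof of the oracle property has three stages. A rate for the estimator is first obtained from the values of the objective function. The rate is then inserted into the first-order conditions to produce exact zeros. Finally, the problem restricted to the true model is solved. Wang and Leng (2007) follow this route, and Suzuki and Yoshida (2018) give the simplest version of it known to us. Other arguments use epi-convergence (Zou, 2006) or construct a candidate solution and verify it (Wainwright, 2009). Since the LSA loss is exactly quadratic, one may ask whether its first-order conditions alone are enough.

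We show that they are. The idea is to bound the score first, and to write the first-order conditions with the covariance matrix in place of its inverse. On the relevant coordinates, the score is small because the penalty is small. The rows for the irrelevant coordinates do not contain the estimates of the relevant coefficients, and multiplying these rows by the score bounds it at once. Each of the three limit theorems of Wang and Leng (2007) then takes one or two sentences.

The ingredients have a history. The score is the dual variable of Osborne et al. (2000). For linear regression, Schneider and Ewald (2017) and Amann and Schneider (2018) use the first-order conditions to relate the LASSO to the unpenalized estimator in finite samples. Quaini and Trojani (2022) characterize oracle properties through the subgradient of the penalty. The calculation closest to ours is Lemma 6.1 of van de Geer and Bühlmann (2009), which we discuss in Section 4. Our contribution is the reduction of the LSA theory to one elementary bound. No earlier result on penalized estimation is invoked in the proofs.

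Section 2 defines the estimator and its score. Section 3 states the results, Section 4 compares the proof with earlier ones, and Section 5 concludes. All proofs are given in the Appendix.

## 2. THE LSA ESTIMATOR AND ITS SCORE

### 2.1. The Setting and Notations

Let $\beta_0\in\mathbb R^d$ be the true parameter, where both $d$ and $\beta_0$ are fixed. Order the coordinates so that the true model is $\mathcal S_T=\{j:\beta_{0j}\neq0\}=\{1,\dots,d_0\}$. Throughout, we assume that an initial estimator $\tilde\beta$ and a covariance estimate $\hat\Sigma$ satisfy

$$
\sqrt n(\tilde\beta-\beta_0)\to_d N(0,\Sigma),\qquad \hat\Sigma\to_p\Sigma, \tag{2.1}
$$

where $\Sigma$ and $\hat\Sigma$ are symmetric and positive definite. Write $\Omega=\Sigma^{-1}$ and $\hat\Omega=\hat\Sigma^{-1}$.

The subscripts $a$ and $b$ denote the first $d_0$ and the last $d-d_0$ coordinates, for vectors and for blocks of matrices. In particular, $\beta_{0b}=0$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\tau_{\min}(\cdot)$ for the smallest eigenvalue.

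### 2.2. The LSA Estimator

Let $\lambda=(\lambda_1,\dots,\lambda_d)^\top$ be nonnegative tuning parameters, which may depend on $n$ and on the data. The LSA estimator $\hat\beta=\hat\beta_\lambda$ is the minimizer of

$$
Q(\beta)=(\beta-\tilde\beta)^\top\hat\Omega(\beta-\tilde\beta)+\sum_{j=1}^d\lambda_j|\beta_j|. \tag{2.2}
$$

The value $\lambda_j=\infty$ is allowed and means that $\beta_j$ is held at zero. Put $a_n=\max_{j\le d_0}\lambda_j$ and $b_n=\min_{j>d_0}\lambda_j$. An empty maximum is $0$ and an empty minimum is $\infty$.

### 2.3. The Score

Define the score by $g=\hat\Omega(\tilde\beta-\hat\beta)$, or equivalently by

$$
\tilde\beta=\hat\beta+\hat\Sigma g. \tag{2.3}
$$

The quadratic term in (2.2) has gradient $-2g$ at $\hat\beta$. Both one-sided derivatives of $Q$ along each coordinate axis are nonnegative at a minimizer. Hence, for every $j$,

$$
|g_j|\le\lambda_j/2,\qquad\text{and}\qquad g_j=\operatorname{sgn}(\hat\beta_j)\,\lambda_j/2\ \text{ if }\hat\beta_j\ne0. \tag{2.4}
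$$

These familiar conditions are all that we use about the minimization.

## 3. THEORETICAL PROPERTIES

### 3.1. The Covariance Assumption

The oracle estimator is the unpenalized estimator fitted under $\mathcal S_T$. Let $\Sigma_{\mathcal S_T}$ be the covariance matrix of its normal limit. The following condition serves only to identify our limit with that of the oracle.

THE COVARIANCE ASSUMPTION: $\Sigma_{\mathcal S_T}=(\Omega_{aa})^{-1}$.

Wang and Leng (2007) impose the corresponding identity on every model containing $\mathcal S_T$, so their assumption implies this one. It holds, for example, for maximum likelihood in a regular and correctly specified model, where $\Omega$ is the Fisher information.

### 3.2. The Oracle Property

All of our results rest on the following bound.

**Lemma 1.** (*Score Bound*) *For every sample and every $\lambda$,*

$$
\|g_a\|\le\frac{\sqrt{d_0}\,a_n}{2},\qquad
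\|g_b\|\le\frac{\|\tilde\beta_b-\hat\Sigma_{ba}g_a\|}{\tau_{\min}(\hat\Sigma)}. \tag{3.1}
$$

*Hence, under (2.1), if $\sqrt n a_n\to_p0$, then $\sqrt n g_a\to_p0$ and $\sqrt n g_b=O_p(1)$.*

The bound on $g_b$ does not involve the penalties on the irrelevant coordinates, however large they are. The next three statements are Theorems 1–3 of Wang and Leng (2007).

**Theorem 1.** (*$\sqrt n$-consistency*) *Under (2.1), if $\sqrt n a_n\to_p0$, then $\hat\beta-\beta_0=O_p(n^{-1/2})$.*

**Theorem 2.** (*Selection Consistency*) *Under (2.1), if $\sqrt n a_n\to_p0$ and $\sqrt n b_n\to_p\infty$, then $P(\hat\beta_b=0)\to1$.*

**Theorem 3.** (*Oracle Property*) *Under the conditions of Theorem 2,*

$$
\sqrt n(\hat\beta_a-\beta_{0a})\to_d N\{0,(\Omega_{aa})^{-1}\}.
$$

*Under the covariance assumption, this is the oracle limit $N(0,\Sigma_{\mathcal S_T})$.*

Theorem 1 keeps the relevant coefficients in the model and Theorem 2 removes the others. Thus the selected model is $\mathcal S_T$ with probability tending to one (Proofs in Appendix).

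**Remark 1.** Theorem 1 is not used in proving Theorems 2 and 3. Those proofs also never need to know the signs of the components of $\hat\beta_a$, or whether these components are nonzero.

### 3.3. The BIC Criterion

For $\beta\in\mathbb R^d$, let $\mathcal S(\beta)=\{j:\beta_j\ne0\}$ and

$$
\mathrm{BIC}(\beta)=(\beta-\tilde\beta)^\top\hat\Omega(\beta-\tilde\beta)+\kappa_n|\mathcal S(\beta)|/n, \tag{3.2}
$$

where $\kappa_n>0$, $\kappa_n\to\infty$, and $\kappa_n/n\to0$. The standard choice is $\kappa_n=\log n$. Call a sequence $\lambda^*$ of tuning parameters a *reference sequence* if it satisfies $\sqrt n a_n\to_p0$ and $\sqrt n b_n\to_p\infty$. Write $\beta^*=\hat\beta_{\lambda^*}$ for the resulting estimator.

**Theorem 4.** (*BIC Consistency*) *Under (2.1), for any reference sequence,*

$$
P\Big\{\inf_{\beta:\,\mathcal S(\beta)\ne\mathcal S_T}\mathrm{BIC}(\beta)>\mathrm{BIC}(\beta^*)\Big\}\to1.
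$$

The infimum includes every $\hat\beta_\lambda$ that gives a wrong model. Taking $\lambda_j^*=1/n$ for $j\le d_0$ and $\lambda_j^*=\log n/\sqrt n$ otherwise recovers Theorem 4 and Remark 2 of Wang and Leng (2007).

Selecting the true model does not by itself show that the selected tuning parameters satisfy the conditions of Theorem 3. Wang and Leng (2007) announce the efficiency of the BIC-tuned estimator, but their theorems leave this step open. The score bound supplies it.

**Theorem 5.** (*Oracle Property after Tuning*) *Assume (2.1). Let $\hat\lambda$ be a data-driven choice such that $P\{\mathrm{BIC}(\hat\beta_{\hat\lambda})\le\mathrm{BIC}(\beta^*)\}\to1$ for some reference sequence. Then*

$$
P\{\mathcal S(\hat\beta_{\hat\lambda})=\mathcal S_T\}\to1
\qquad\text{and}\qquad
\sqrt n(\hat\beta_{\hat\lambda}-\beta^*)\to_p0.
$$

*Hence the conclusions of Theorem 3 hold for $\hat\beta_{\hat\lambda}$. This applies in particular when $\hat\lambda$ minimizes BIC along the adaptive LASSO path $\lambda_j=\lambda_0|\tilde\beta_j|^{-\gamma}$, $\lambda_0\ge0$, with $\gamma>0$ fixed.*

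**Remark 2.** Theorems 1, 2, and 4, and the normal limits in Theorems 3 and 5, hold without the covariance assumption.

## 4. COMPARISON WITH EARLIER PROOFS

The estimator is unchanged, so we refer to Wang and Leng (2007) for numerical studies. Here we record which steps of the closest arguments are avoided.

*Case 1 (The Three-Stage Proof).* Wang and Leng (2007) confine the minimizer to a ball by bounding $Q$ on a sphere, as in Fan and Li (2001). Suzuki and Yoshida (2018), who also treat nonconvex penalties and general rates, shorten this step by using $Q(\hat\beta)\le Q(\beta_0)$. Both proofs then turn the rate into a bound on the derivative, show that the relevant estimates are nonzero, and differentiate a restricted objective. Wang and Leng also invert a partitioned matrix.

Lemma 1 bounds the derivative directly, and none of the other steps is needed. The use of (2.4) to obtain zeros and the linear equation (A.3) are common to all three proofs.

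*Case 2 (The Primal–Dual Witness).* The method of Wainwright (2009) can be specialized to give a brief proof of Theorems 2 and 3. It introduces a second estimator restricted to $\mathcal S_T$, checks the optimality conditions for it, and identifies it with $\hat\beta$ by their sufficiency and by uniqueness. The identification fails when $b_n$ is small, so Theorem 1 requires a separate argument. Our proof works with $\hat\beta$ alone, uses only necessary conditions, and covers all three theorems with one inequality.

*Case 3 (Elimination of the Relevant Block).* For the noiseless LASSO, van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) eliminate the relevant coefficients from the optimality conditions and pair the result with the irrelevant coefficients. Positivity of a Schur complement then excludes false selections. In our notation, this corresponds to multiplying (A.1) by $\hat\beta_b^\top(\hat\Sigma_{bb})^{-1}$.

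We use the same sign relation but multiply by $g_b^\top$, which bounds the score whatever the size of $b_n$. In the form (2.3), no elimination is needed either.

*Case 4 (The BIC Proof).* Wang and Leng (2007) treat underfitted and overfitted models separately, using an auxiliary estimator for every submodel. We use the single threshold $(d_0+1)\kappa_n/n$. With probability tending to one, the reference estimator falls below it, and every vector below it has support $\mathcal S_T$.

## 5. CONCLUDING REMARKS

We close with two remarks. First, Lemma 1 uses only two features of the penalty: its slope on the relevant coordinates is at most $a_n$, and $g_j\hat\beta_j\ge0$ on the others. The size of $b_n$ enters only afterwards, when it is compared with the score.

Second, although (3.1) holds in finite samples, the limit theorems concern a fixed $d$ and a fixed $\beta_0$. We make no claim of uniformity in $\beta_0$. The objections of Leeb and Pötscher (2008) to reading the oracle property uniformly still apply.

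## APPENDIX

*Proof of Lemma 1:* By (2.4), $|g_j|\le a_n/2$ for $j\le d_0$, which gives the first bound. Also by (2.4), $g_b^\top\hat\beta_b\ge0$. The last $d-d_0$ rows of (2.3) read

$$
\hat\beta_b+\hat\Sigma_{bb}\,g_b=\tilde\beta_b-\hat\Sigma_{ba}\,g_a. \tag{A.1}
$$

Multiplying by $g_b^\top$ and dropping the nonnegative term $g_b^\top\hat\beta_b$ gives

$$
\tau_{\min}(\hat\Sigma)\|g_b\|^2\le g_b^\top\hat\Sigma_{bb}\,g_b\le\|g_b\|\,\|\tilde\beta_b-\hat\Sigma_{ba}\,g_a\|, \tag{A.2}
$$

which is the second bound. The asymptotic statements follow because $\sqrt n\tilde\beta_b=O_p(1)$ and $\hat\Sigma$ has a positive definite limit. ∎

*Proof of Theorem 1:* By (2.3) and Lemma 1, $\hat\beta-\beta_0=(\tilde\beta-\beta_0)-\hat\Sigma g=O_p(n^{-1/2})$. ∎

*Proof of Theorem 2:* By (2.4), $\hat\beta_b\ne0$ forces $2\sqrt n\|g_b\|\ge\sqrt n b_n$. The left side is $O_p(1)$ by Lemma 1 and the right side diverges, so this event has probability tending to zero. ∎

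*Proof of Theorem 3:* With probability tending to one, $\hat\beta_b=0=\beta_{0b}$, and then the first $d_0$ rows of $\hat\Omega(\hat\beta-\beta_0)=\hat\Omega(\tilde\beta-\beta_0)-g$ give

$$
\hat\Omega_{aa}\sqrt n(\hat\beta_a-\beta_{0a})=\big\{\hat\Omega\sqrt n(\tilde\beta-\beta_0)\big\}_a-\sqrt n g_a. \tag{A.3}
$$

Since $\Omega\Sigma\Omega=\Omega$ and $\sqrt n g_a\to_p0$, the right side converges in distribution to $N(0,\Omega_{aa})$. Multiplying by $(\hat\Omega_{aa})^{-1}$ and applying Slutsky's theorem gives the limit $N\{0,(\Omega_{aa})^{-1}\}$. ∎

*Proof of Theorem 4:* Let $t_n=(d_0+1)\kappa_n/n$, and let $g^*$ be the score of $\beta^*$. The quadratic term of $\mathrm{BIC}(\beta^*)$ equals $g^{*\top}\hat\Sigma g^*$, which is $O_p(1/n)$ by Lemma 1. By Theorem 2, $|\mathcal S(\beta^*)|\le d_0$ with probability tending to one. Since $\kappa_n\to\infty$, it follows that $P\{\mathrm{BIC}(\beta^*)<t_n\}\to1$.

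On the other hand, every $\beta$ with $\mathrm{BIC}(\beta)<t_n$ satisfies

$$
|\mathcal S(\beta)|\le d_0
\qquad\text{and}\qquad
\|\beta-\beta_0\|\le\|\tilde\beta-\beta_0\|+(\|\hat\Sigma\|\,t_n)^{1/2}. \tag{A.4}
$$

The last bound does not depend on $\beta$ and is $o_p(1)$. With probability tending to one, it is therefore smaller than $\min_{j\le d_0}|\beta_{0j}|$. In that event, every such $\beta$ has $\mathcal S(\beta)\supset\mathcal S_T$, and hence $\mathcal S(\beta)=\mathcal S_T$. Thus, with probability tending to one, the infimum in the theorem is at least $t_n$, which exceeds $\mathrm{BIC}(\beta^*)$. ∎

*Proof of Theorem 5:* By Theorem 4, both $\hat\beta_{\hat\lambda}$ and $\beta^*$ have support $\mathcal S_T$ with probability tending to one. Their difference $h=\hat\beta_{\hat\lambda}-\beta^*$ then has $h_b=0$, and the model sizes cancel in (3.2). Thus, with probability tending to one,

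$$
0\ge\mathrm{BIC}(\hat\beta_{\hat\lambda})-\mathrm{BIC}(\beta^*)=h^\top\hat\Omega h-2h_a^\top g_a^*. \tag{A.5}
$$

Since $h^\top\hat\Omega h\ge\|h\|^2/\|\hat\Sigma\|$, this gives $\|h\|\le2\|\hat\Sigma\|\,\|g_a^*\|$, which is $o_p(n^{-1/2})$ by Lemma 1. Theorem 3, applied to $\beta^*$, now gives the limit distribution.

It remains to find a reference sequence on the adaptive LASSO path. Take $\lambda_0=n^{-1/2-\gamma/4}$. By (2.1),

$$
\sqrt n\lambda_j=n^{-\gamma/4}|\tilde\beta_j|^{-\gamma}\to_p0\quad(j\le d_0),
\qquad
\sqrt n\lambda_j=n^{\gamma/4}|\sqrt n\tilde\beta_j|^{-\gamma}\to_p\infty\quad(j>d_0).
$$

This is a reference sequence, so any minimizer of BIC along the path satisfies the hypothesis. ∎
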